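\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem*{Definition}{Definition}

\title{Every gambler prefers stationary risk:\\ Gittins' indices under mean-preserving noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We add to a Brownian bandit arm an independent, centred, continuous noise with stationary increments. We show that every nonzero noise of this kind strictly raises the Gittins index, for every discount rate and every bounded, strictly increasing reward. No Markov, Gaussian or symmetry assumption is needed. The arm and the noise may also jump downwards, but the result fails if either may jump upwards. The proof rests on a new inequality: stationary noise makes the centred maximum of any integrable L\'evy process larger in the convex order. For a hidden drift that changes sign at random times, we also compute the exact amount of volatility that every gambler would give up for this risk.
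\end{abstract}

\noindent{\bf MSC2020 classification code:} 60G40, 60E15, 60G51, 93E20.

\section{Problem, motivation and results}

\subsection{Introduction}

Suppose you are offered two projects, and may abandon either one at any time. The first evolves as a Brownian motion. The second is a Brownian motion of the same volatility plus an independent noise of mean zero, so it is riskier in the sense of Rothschild and Stiglitz \cite{RS}. Which should you try first? The right to quit favours the second project and risk aversion favours the first. One therefore expects the answer to depend on the noise and on your reward function. We show that for continuous noises with stationary increments it depends on neither.

In a bandit problem the arms are ranked by their Gittins indices, whether or not they are Markovian \cite{EK,KM98}. The index is explicit for scalar diffusions \cite{K} and for L\'evy processes \cite{KM}, and these formulas were recently extended to random decision times \cite{PY,NPYZ}. Comparisons between more and less uncertain arms are also known in Gaussian learning models, where the mean reward is linear in the hidden state \cite{Yao,Piray}.

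Hongler and Rivier \cite{HR} compared a Brownian arm with the dynamic mean-preserving spread (DMPS)
\[
\dd X_t=\sigma\sqrt{2\Gamma}\,\tanh\bigl(\sqrt{2\Gamma}X_t/\sigma\bigr)\dd t+\sigma\,\dd W_t ,
\]
whose index they computed by a change of measure. Our starting point is a detail of their proof of \cite[Theorem 4.1]{HR}. It yields a level $x_1$ above which the DMPS has the larger index. This level does not involve the reward, and it is negative when the two volatilities agree. At the origin, then, every gambler prefers the risky arm. Now the DMPS started at the origin is a Brownian motion plus the noise $\pm\sigma\sqrt{2\Gamma}\,t$, with an independent fair sign \cite{AHR}. Is the unanimity due to this particular noise, or to risk itself?

For a general noise we have no formula for the index. Jensen's inequality does not answer the question either, because the reward is not convex and the index is a ratio in which the noise changes both terms.

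\subsection{Model}

All arms and noises are c\`adl\`ag and start at $0$. We compare the arms
\[
X^{(1)}=L\qquad\text{and}\qquad X^{(2)}=L+Y,
\]
where $L$ is a L\'evy process with $\E|L_1|<\infty$ and $Y$ is a noise in the following sense. The main case is $L=\sigma W$, with $W$ a Wiener process.

\begin{Definition}
A \emph{stationary noise} is a process $Y$, independent of $L$, with stationary increments, $\E\sup_{0\le t\le1}|Y_t|<\infty$, and $\E Y_t=0$ for all $t$.
\end{Definition}

Examples are fractional Brownian motion with any Hurst index, and $Y_t=\int_0^tb_s\,\dd s$ for any centred, integrable, stationary drift $b$. The gambler observes only the sum $L+Y$.

Fix a discount rate $\alpha>0$. A \emph{reward} is a bounded non-decreasing function $h$. With the normalisation of \cite{K,HR}, the Gittins index of an arm $X$ at initial wealth $x$ is
\begin{equation}\label{index}
M_X(x)=\sup_\tau\frac{\E\int_0^\tau\ee^{-\alpha t}h(x+X_t)\,\dd t}{\alpha\,\E\int_0^\tau\ee^{-\alpha t}\,\dd t}.
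\end{equation}
Here $\tau>0$ runs over the stopping times of the usual filtration of $X$. The index is monotone in $h$, and it is $1/\alpha$-Lipschitz in $h$ for the uniform norm. Eq.~\eqref{index} is the index of an arm that has not yet been played. Later, an unfavourable history can reverse the preference, as already happens in \cite{HR}.

Throughout, $T$ is an independent exponential time of rate $\alpha$, and
\[
S(X)=\sup_{0\le t\le T}X_t .
\]

\subsection{Results}

\begin{itemize}
\item[a)] {\bf Stationary risk raises the index.} Suppose that $L$ has a Brownian part, that neither $L$ nor $Y$ jumps upwards, and that $Y\not\equiv0$. Then
\[
M_{L+Y}(x)>M_L(x)
\]
for every $\alpha$, every $x$ and every strictly increasing reward. Theorem \ref{main} also bounds the gain from below, in terms of a single number attached to the noise. Stationarity and each of the two conditions on jumps are needed; see the end of Section \ref{sec4}.

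\item[b)] {\bf Stationary risk spreads the maximum.} With no condition on jumps, $S(L+Y)-\E S(L+Y)$ dominates $S(L)-\E S(L)$ in the convex order (Theorem \ref{spread}). In particular, the variance of the maximum cannot decrease.

The closest results we know come from queueing theory. Comparisons of \emph{uncentred} maxima through increasing convex functions are classical there, in connection with Ross's conjecture \cite{Ross,Rolski}. In our setting such a comparison follows from Jensen's inequality, and it is too weak to give a). For independent increments, the cumulants of the maximum were compared in \cite{BDRS}. We have not found the centred inequality for dependent noise in the literature.

\item[c)] {\bf The price of risk in volatility.} Let $L=\sigma W$, and let the noise be a hidden drift $\pm\theta$ whose sign flips at rate $\lambda$. This arm has at least the index of $\sigma_1W$ for every reward if and only if
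\[
\sigma_1^2\le\sigma^2+\frac{2\theta^2}{(\sqrt\alpha+\sqrt{\alpha+2\lambda}\,)^2}
\]
(Theorem \ref{telegraph}). In the same sense, diffusive and super-diffusive Gaussian noises are worth a positive amount of volatility, and bounded noises are worth none (Proposition \ref{price}).
\end{itemize}

Section \ref{sec2} bounds the index from below by time reversal. Section \ref{sec3} proves a) and b). Section \ref{sec4} proves c) and discusses the hypotheses.

\section{Gittins' index for arms with stationary increments}\label{sec2}

We first recall the case of independent increments.

\begin{thm}[Kaspi and Mandelbaum \cite{KM}; see also {\cite[Section 2.3]{PY}}]\label{levy}
For a L\'evy process $L$ and a continuous reward, $\alpha M_L(x)=\E\,h(x+S(L))$.
\end{thm}

Suppose that $L$ has a Brownian part and no upward jumps. Then $S(L)$ is exponential, and its mean $v$ is the positive solution of $\log\E\,\ee^{L_1/v}=\alpha$. Hence
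\begin{equation}\label{expo}
\alpha M_L(x)=\frac1v\int_0^\infty h(x+z)\,\ee^{-z/v}\,\dd z .
\end{equation}
This extends to all rewards, by squeezing $h$ between continuous ones. For $L=\sigma W$ we have $v=\sigma/\sqrt{2\alpha}$.

Now let $X$ have stationary increments, and extend it to $t\in\mathbb R$ with the same property. By stationarity, $X$ is almost surely continuous at each fixed time. Its \emph{reversal} $\hat X_t=-X_{(-t)-}$ also has stationary increments, and its jumps have the same signs as those of $X$. For each $t>0$,
\begin{equation}\label{reversal}
\bigl(X_t-X_{(t-s)-}\bigr)_{0\le s\le t}\overset{d}{=}(\hat X_s)_{0\le s\le t}.
\end{equation}
We use this identity in the manner of Loynes \cite{Loynes}.

\begin{prop}\label{lower}
Let $X$ have stationary increments and no upward jumps, with $\E\sup_{0\le t\le1}|X_t|<\infty$. Put $S=S(\hat X)$ and assume $\E S>0$. Then, for every reward,
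\[
\alpha M_X(x)\ge\E\,h(x+Z),
\]
where $Z$ has density $\P(S>z)/\E S$ on $(0,\infty)$, that is,
\begin{equation}\label{Z}
\P(Z>z)=\frac{\E(S-z)_+}{\E S},\qquad z\ge0 .
\end{equation}
\end{prop}

For the L\'evy arms of Eq.~\eqref{expo}, this bound is an equality.

\begin{proof}
Stationarity gives $\E\sup_{0\le s\le t}|\hat X_s|=O(1+t)$, so $\E S<\infty$. Approximating $h$ from below almost everywhere, we may assume that it is continuous. Put $g=h(x+\cdot)-\alpha M_X(x)$. By Eq.~\eqref{index},
\begin{equation}\label{nonpos}
\E\int_0^\tau\ee^{-\alpha t}g(X_t)\,\dd t\le0\qquad\text{for every }\tau .
\end{equation}
We must show that $\E\int_0^Sg(z)\,\dd z\le0$.

For $\delta,y>0$, define
\[
\tau_y=\inf\Bigl\{t\ge\delta:\ X_t<y+\inf_{[0,\delta]}X\Bigr\},
\qquad
R_t=\inf_{[\delta,t]}X-\inf_{[0,t]}X\quad(t>\delta).
\]
If $R_t>y$ then $\tau_y\ge t$, and if $R_t<y$ then $\tau_y\le t$. Apply Eq.~\eqref{nonpos} to $\tau_y$ and integrate over $y\in(0,\eta)$. The times $t\le\delta$ contribute at most $\eta\delta\|g\|_\infty$ in absolute value. Therefore
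\[
\frac1\delta\int_\delta^\infty\ee^{-\alpha t}\,\E\bigl[g(X_t)(R_t\wedge\eta)\bigr]\dd t\le\eta\|g\|_\infty .
\]
Let $H_t=\sup_{[0,t]}\hat X$. By Eq.~\eqref{reversal}, $(X_t,R_t)$ has the law of $(\hat X_t,H_t-H_{t-\delta})$. So
\begin{equation}\label{prelimit}
\E\Bigl[\frac1\delta\int_\delta^\infty\ee^{-\alpha t}g(\hat X_t)\bigl((H_t-H_{t-\delta})\wedge\eta\bigr)\dd t\Bigr]\le\eta\|g\|_\infty .
\end{equation}

We now let $\delta\to0$. Since $\hat X$ has no upward jumps, $H$ is continuous. On a bounded interval $[\delta,t_0]$, the truncation at $\eta$ is thus inactive for small $\delta$. By Fubini's theorem, that part of the bracket then equals
\[
\int_0^{t_0}\Bigl(\frac1\delta\int_{[r,r+\delta]\cap[\delta,t_0]}\ee^{-\alpha t}g(\hat X_t)\,\dd t\Bigr)\dd H_r .
\]
By right-continuity, this tends to $\int_0^{t_0}\ee^{-\alpha r}g(\hat X_r)\,\dd H_r$. Here $\hat X_r=H_r$ for $\dd H$-almost every $r$, because $\dd H$ does not charge the countably many jump times.

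The part of the bracket beyond $t_0$ is bounded by $\|g\|_\infty\int_{t_0-\delta}^\infty\ee^{-\alpha r}\dd H_r$. The whole bracket is bounded by $\|g\|_\infty\int_0^\infty\ee^{-\alpha r}\dd H_r$, which has mean $\|g\|_\infty\E S$. Dominated convergence in Eq.~\eqref{prelimit} gives
\[
\E\int_0^Sg(z)\,\dd z=\E\int_0^\infty\ee^{-\alpha r}g(H_r)\,\dd H_r\le\eta\|g\|_\infty .
\]
Finally, let $\eta\to0$.
\end{proof}

\section{Gittins' indices under addition of noise}\label{sec3}

The reversal of $L+Y$ has the law of $L+\hat Y$, and $\hat Y$ is again a stationary noise. We can now state the main theorem.

\begin{thm}[Stationary risk raises the index]\label{main}
Let $L$ be an integrable L\'evy process with a Brownian part and no upward jumps, and let $v=\E S(L)$. Let $Y\not\equiv0$ be a stationary noise with no upward jumps. Then
\[
c:=\E S(L+\hat Y)-v>0,
\]
and for every reward and every $x$,
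\begin{equation}\label{gain}
M_{L+Y}(x)\ \ge\ \frac1{\alpha(v+c)}\int_0^\infty h(x+z)\,\ee^{-(z-c)_+/v}\,\dd z\ \ge\ M_L(x).
\end{equation}
The second inequality is strict unless $h$ is constant on $(x,\infty)$.
\end{thm}

Noise increases both the numerator and the denominator of Eq.~\eqref{Z}. We need two intermediate results. The first will show that the numerator wins, and the second gives strictness.

\begin{thm}[Stationary risk spreads the maximum]\label{spread}
Let $L$ be any integrable L\'evy process and $Y$ any stationary noise. Put $c=\E S(L+Y)-\E S(L)$. Then
\begin{equation}\label{cx}
\E\bigl(S(L+Y)-z\bigr)_+\ge\E\bigl(S(L)+c-z\bigr)_+,\qquad z\in\mathbb R .
\end{equation}
Equivalently, $S(L+Y)-\E S(L+Y)$ dominates $S(L)-\E S(L)$ in the convex order.
\end{thm}

The idea is to condition on the noise, and then to average the quantile functions of the maximum instead of its distribution functions. A step of the noise shifts all quantiles by the same centred amount, so it disappears from the average. Quantile averaging is the one-dimensional Wasserstein barycentre \cite{AC}, and the rearrangement step below is the one behind the convex bounds of \cite{MN}.

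\begin{proof}[Proof of Theorem \ref{spread}]
\emph{Step 1: discretisation.} Let $X=L+Y$ and fix $\delta>0$. Put $\rho=\ee^{-\alpha\delta}$ and $\nu=\lfloor T/\delta\rfloor$, so that $\P(\nu\ge k)=\rho^k$. For $n=0,1$, let
\[
Q_n=\max_{0\le k\le\nu}\bigl(X_{(n+k)\delta}-X_{n\delta}\bigr),
\]
and let $q_n(u)$, $0<u<1$, be the quantile function of the conditional law of $Q_n$ given $Y$. Each $q_n$ is the same functional of the increments of $Y$ after time $n\delta$. By stationarity,
\[
\bar q(u):=\E q_0(u)=\E q_1(u),\qquad\int_0^1\bar q(u)\,\dd u=\E Q_0<\infty .
\]
Set $G(z)=\int_0^1(\bar q(u)-z)_+\dd u$. By Jensen's inequality,
\begin{equation}\label{sandwich}
\E Q_0-z\le G(z)\le\E(Q_0-z)_+ .
\end{equation}

\emph{Step 2: removing the noise.} Take $U$ uniform on $(0,1)$, $B$ Bernoulli with mean $\rho$, and $\xi\overset{d}{=}L_\delta$, independent of each other and of $Y$. We claim that
\begin{equation}\label{super}
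G(z)\ge\rho\,\E G(z-\xi),\qquad z\in\mathbb R .
\end{equation}
Split off the first step of the walk, as in Lindley's recursion. Since $\nu$ is memoryless, the variable
\[
Q'=B\,\bigl(\xi+Y_\delta+q_1(U)\bigr)_+
\]
has the same conditional law given $Y$ as $Q_0$. Consider the event
\[
A=\{B=1,\ \xi+\bar q(U)>z\},\qquad p=\P(A).
\]
It is independent of $Y$. Among events of probability $p$, the integral of a random variable is largest on its top $p$-fraction. Hence $\E[Q'\one_A\mid Y]\le\int_{1-p}^1q_0(u)\,\dd u$. Using $\E Y_\delta=0$ in the second line below, we get
\begin{align*}
\rho\,\E G(z-\xi)&=\E\bigl[(\xi+\bar q(U)-z)\one_A\bigr]\\
&=\E\bigl[(\xi+Y_\delta+q_1(U)-z)\one_A\bigr]\\
&\le\E\bigl[(Q'-z)\one_A\bigr]\le\int_{1-p}^1(\bar q(u)-z)\,\dd u\le G(z).
\end{align*}
This proves Eq.~\eqref{super}.

\emph{Step 3: a maximum principle.} Let $Q^L=\max_{0\le k\le\nu}L_{k\delta}$ and $G^L(z)=\E(Q^L-z)_+$. The recursion without noise gives
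\[
G^L(z)=\rho\,\E G^L(z-\xi)\quad(z\ge0),\qquad G^L(z)=\E Q^L-z\quad(z\le0).
\]
Put $c_\delta=\E Q_0-\E Q^L$ and $d(z)=G^L(z)-G(z+c_\delta)$. For $z\le0$, the left inequality in Eq.~\eqref{sandwich} gives $d(z)\le0$. For $z\ge0$ we have $d(z)\le\E Q^L$, and Eq.~\eqref{super} gives $d(z)\le\rho\,\E d(z-\xi)$. Thus $\sup d_+$ is finite and at most $\rho\sup d_+$, which forces $d\le0$. By the right inequality in Eq.~\eqref{sandwich},
\[
\E(Q_0-z)_+\ge\E(Q^L+c_\delta-z)_+,\qquad z\in\mathbb R .
\]
Along $\delta=2^{-j}$, the variables $Q_0$ and $Q^L$ increase almost surely to the integrable variables $S(X)$ and $S(L)$. Eq.~\eqref{cx} follows.
\end{proof}

\begin{lem}\label{strict}
Let $L$ be as in Theorem \ref{main}, and let $Y\not\equiv0$ be a stationary noise. Then $\E S(L+Y)>\E S(L)$.
\end{lem}

\begin{proof}
Let $t^*$ be the first time at which the running supremum of $L$ equals $S(L)$. This time is independent of $Y$. So $\E Y_{t^*}=0$, and $Y$ is almost surely continuous at $t^*$. It follows that
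\[
S(L+Y)\ge S(L)+Y_{t^*},
\]
and it suffices to show that this inequality is strict with positive probability.

Write $L=\sigma W+J$, with $\sigma>0$ and $J$ independent of $W$. Since $Y$ is centred and not identically zero, there are $0<s<t$ and $\gamma>0$ with $\P(Y_t-Y_s>2\gamma)>0$. Condition on a realisation of $(Y,J,T)$ for which $Y_t-Y_s>2\gamma$, $T>t$, $Y$ is continuous at $s$, and $J$ is continuous at $t$. Choose a closed interval $I\subset(0,t)$ around $s$ on which $Y\le Y_s+\gamma$.

Consider the continuous paths $w$ on $[0,T]$, with $w(0)=0$, for which $\ell=\sigma w+J$ satisfies
\[
\sup_{[0,T]\setminus I}\ell<\sup_I\ell<\ell(t)+\gamma .
\]
They form an open set for the uniform norm, and this set is not empty. Indeed, first give $w$ a tent at $t$, so tall and narrow that $\sup\ell<\ell(t)+\gamma/2$. Then raise a second tent inside $I$ until $\sup_I\ell=\ell(t)+3\gamma/4$.

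The set therefore has positive Wiener measure. On it we have $t^*\in I$, and
\[
S(L)+Y_{t^*}<L_t+Y_s+2\gamma<L_t+Y_t\le S(L+Y).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Lemma \ref{strict}, applied to $\hat Y$, gives $c>0$. Proposition \ref{lower} gives $\alpha M_{L+Y}(x)\ge\E\,h(x+Z)$, where $Z$ is defined by Eq.~\eqref{Z} with $S=S(L+\hat Y)$. Apply Theorem \ref{spread} to $\hat Y$, and recall that $S(L)$ is exponential with mean $v$. For every $z>0$,
\begin{equation}\label{tail}
\P(Z>z)\ge\frac{\E(S(L)+c-z)_+}{v+c}
=\exp\Bigl(-\int_0^z\frac{\dd u}{v+(c-u)_+}\Bigr)>\ee^{-z/v}.
\end{equation}
The middle expression is the tail of the density $\ee^{-(z-c)_+/v}/(v+c)$ on $(0,\infty)$. Since $h$ is non-decreasing, Eqs.~\eqref{tail} and \eqref{expo} give Eq.~\eqref{gain}, together with the strictness statement.
\end{proof}

\section{Risk versus volatility for the two-armed bandit}\label{sec4}

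We now let the risky arm $X=\sigma W+Y$ compete with a Brownian arm of a different volatility $\sigma_1$, as in \cite{HR}. Here $Y$ is a continuous stationary noise. The \emph{volatility equivalent} of $X$ is
\[
\sigma_*=\sup\bigl\{\sigma_1:\ M_X(0)\ge M_{\sigma_1W}(0)\text{ for every reward}\bigr\}.
\]
The choice $x=0$ is immaterial, since rewards can be translated. Theorem \ref{main} shows that $\sigma_*\ge\sigma$. We write $v=\sigma/\sqrt{2\alpha}$ and $v_1=\sigma_1/\sqrt{2\alpha}$.

If the hidden sign of the DMPS is allowed to flip, the position of the arm is no longer Markovian. We have no formula for its index, but $\sigma_*$ can still be found exactly.

\begin{thm}\label{telegraph}
Let $\theta,\lambda>0$. Let $b$ be the stationary Markov chain on $\{-\theta,\theta\}$ that changes sign at rate $\lambda$, and let $Y_t=\int_0^tb_s\,\dd s$. Then
\[
\sigma_*^2=\sigma^2+\frac{2\theta^2}{(\sqrt\alpha+\sqrt{\alpha+2\lambda}\,)^2},
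\]
and the supremum defining $\sigma_*$ is attained.
\end{thm}

Take $\theta=\sigma\sqrt{2\Gamma}$ and let $\lambda\to0$. Then $\sigma_*\to\sigma\sqrt{1+\Gamma/\alpha}$, which is the value of $\sigma_1$ at which the level $x_1$ of \cite{HR} equals $0$. If instead $\lambda\to\infty$ with $\theta^2/\lambda$ fixed, then $\sigma_*^2$ tends to $\sigma^2+\theta^2/\lambda$, the long-run variance of $X$ per unit time.

\begin{proof}[Proof of Theorem \ref{telegraph}]
Put $a=\sigma^2/2$ and $\alpha'=\alpha+2\lambda$. The pair $(X,b)$ has generator
\[
\mathcal Gf(x,\beta)=af_{xx}+\beta f_x+\lambda\bigl(f(x,-\beta)-f(x,\beta)\bigr),\qquad\beta=\pm\theta .
\]

\emph{Step 1: the law of the maximum.} The equation
\begin{equation}\label{roots}
(ar^2-\alpha)(ar^2-\alpha')=\theta^2r^2
\end{equation}
has two positive roots, $r_1<\sqrt{\alpha/a}<r_2$. Put $k_i=(ar_i^2-\alpha)/(\theta^2r_i)$, so that $k_1<0<k_2$. There are weights $w_1,w_2>0$ with $\sum w_i=1$ and $\sum w_ik_i=0$. The function
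\[
\varphi(x,\beta)=\sum_iw_i(1+k_i\beta)\,\ee^{-r_ix},\qquad x\ge0,
\]
is bounded, solves $\mathcal G\varphi=\alpha\varphi$, and equals $1$ at $x=0$. By optional stopping, $\varphi(x,\beta)$ is the probability that $X$ reaches $-x$ before $T$, given $b_0=\beta$. In particular it is non-increasing in $x$. Both $-X$ and $\hat X$ have the law of $X$, so $S=S(\hat X)$ satisfies
\[
\P(S>x)=\sum_iw_i\,\ee^{-r_ix}.
\]

Let $v_*=\E S=\sum w_i/r_i$. The relation $\sum w_ik_i=0$ reads $\sum w_ir_i=\alpha v_*/a$. Averaging the identity $r_i+r_1r_2/r_i=r_1+r_2$ with the weights $w_i$ gives
\[
v_*\,(\alpha/a+r_1r_2)=r_1+r_2 .
\]
By Eq.~\eqref{roots}, $ar_1r_2=\sqrt{\alpha\alpha'}$ and $a^2(r_1+r_2)^2=a(\sqrt\alpha+\sqrt{\alpha'})^2+\theta^2$. Hence
\[
2\alpha v_*^2=\sigma^2+\frac{2\theta^2}{(\sqrt\alpha+\sqrt{\alpha'})^2}.
\]
It remains to show that $M_X(0)\ge M_{\sigma_1W}(0)$ for all rewards exactly when $v_1\le v_*$.

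\emph{Step 2: the case $v_1\le v_*$.} The numbers $w_i/(r_iv_*)$ sum to one. By Jensen's inequality, the variable $Z$ of Eq.~\eqref{Z} satisfies
\[
\P(Z>z)=\sum_i\frac{w_i}{r_iv_*}\,\ee^{-r_iz}\ge\ee^{-z/v_*}\ge\ee^{-z/v_1}.
\]
Proposition \ref{lower} and Eq.~\eqref{expo} give the claim.

\emph{Step 3: the case $v_1>v_*$.} We use the reward $h=\one_{(\varepsilon,\infty)}$, with $\varepsilon>0$ small. For a stopping time $\tau$ of $X$, put
\[
D=\E\int_0^\tau\ee^{-\alpha t}\,\dd t,\qquad
D_\varepsilon=\E\int_0^\tau\ee^{-\alpha t}\one_{\{X_t\le\varepsilon\}}\,\dd t .
\]
Then $\alpha M_X(0)=\sup_\tau(1-D_\varepsilon/D)$. Below, $C$ denotes constants independent of $\varepsilon$ and $\tau$. Terms containing $\ee^{-\alpha\tau}$ vanish on $\{\tau=\infty\}$.

Let $\pi_t$ be the conditional mean of $b_t$ given the past of $X$. It solves Wonham's filtering equation \cite{Wonham},
\[
\dd\pi_t=-2\lambda\pi_t\,\dd t+\sigma^{-1}(\theta^2-\pi_t^2)\,\dd\bar W_t,\qquad\pi_0=0,
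\]
where $\bar W$ is a Wiener process in the filtration of $X$. It\^o's formula gives
\begin{equation}\label{e1}
\E[\ee^{-\alpha\tau}\pi_\tau^2]\le CD .
\end{equation}

Define $V=(1-\varphi)/\alpha$ for $x\ge0$, and $V(x,\beta)=V_x(0+,\beta)\tanh x$ for $x<0$. This function is bounded and $C^1$ in $x$, with a bounded Lipschitz derivative. Moreover $(\mathcal G-\alpha)V$ equals $-1$ for $x>0$ and is bounded for $x<0$. Extend $V$ affinely to $\beta\in[-\theta,\theta]$. Apply It\^o's formula to $\ee^{-\alpha t}V(X_t,b_t)$, and condition on the observations up to $\tau$. This yields
\begin{equation}\label{e2}
D\le-\E[\ee^{-\alpha\tau}V(X_\tau,\pi_\tau)]+CD_\varepsilon .
\end{equation}

Next, consider the $C^1$ function
\[
\psi(x)=\begin{cases}
-3x-2\varepsilon,&x\le-2\varepsilon,\\
-x+x^2/(2\varepsilon),&-2\varepsilon\le x\le\varepsilon,\\
-\varepsilon/2,&x\ge\varepsilon .
\end{cases}
\]
It satisfies $\psi(0)=0$ and $(\mathcal G-\alpha)\psi\le(a/\varepsilon+3\theta)\one_{\{x\le\varepsilon\}}+\alpha\varepsilon/2$. Therefore
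\begin{equation}\label{e3}
\E[\ee^{-\alpha\tau}\psi(X_\tau)]\le(a/\varepsilon+C)D_\varepsilon+C\varepsilon D .
\end{equation}

Put $\kappa=V_x(0,0)=\alpha^{-1}\sum w_ir_i=v_*/a$. We claim that, for small $\varepsilon$,
\begin{equation}\label{e4}
-V(x,\pi)\le\kappa\psi(x)+C\varepsilon\pi^2,\qquad x\in\mathbb R,\ |\pi|\le\theta .
\end{equation}
On $[-2\varepsilon,\varepsilon]$, Taylor's formula and Young's inequality give
\[
-V(x,\pi)\le-\kappa x+C(x^2+|x||\pi|)\le-\kappa x+\frac{\kappa x^2}{2\varepsilon}+C\varepsilon\pi^2 .
\]
For $x>\varepsilon$, the function $V$ is non-decreasing in $x$ and $\psi$ is constant, so the claim follows from the case $x=\varepsilon$. For $x<-2\varepsilon$, note that the two slopes $V_x(0,\pm\theta)$ are non-negative with mean $\kappa$. Hence $-V(x,\pi)\le2\kappa|x|\le\kappa\psi(x)$. This proves Eq.~\eqref{e4}.

Together, Eqs.~\eqref{e1}--\eqref{e4} give $(1-C\varepsilon)D\le(v_*/\varepsilon+C)D_\varepsilon$ for every $\tau$. Thus
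\[
\alpha M_X(0)\le1-\varepsilon/v_*+C\varepsilon^2 .
\]
On the other hand, $\alpha M_{\sigma_1W}(0)=\ee^{-\varepsilon/v_1}\ge1-\varepsilon/v_1$. Since $v_1>v_*$, the Brownian index is strictly larger for small $\varepsilon$.
\end{proof}

For other noises, the behaviour at long times can decide whether risk is worth any volatility at all.

\begin{prop}\label{price}
Let $Y$ be a continuous stationary noise.
\begin{itemize}
\item[i)] If $|Y_t|\le K$ for all $t$, with $K$ a constant, then $\sigma_*=\sigma$.
\item[ii)] If $Y$ is Gaussian and $\liminf_{t\to\infty}\mathrm{Var}(Y_t)/t>0$, then $\sigma_*>\sigma$.
\end{itemize}
\end{prop}

\begin{proof}
i) Take $h=\one_{(z,\infty)}$ with $z>K$. Given $Y$, a stopping time of $X$ is a stopping time of $W$, and $h(X_t)\le h(K+\sigma W_t)$. By Eq.~\eqref{expo}, $\alpha M_X(0)\le\ee^{-(z-K)/v}$. If $v_1>v$, this is less than $\ee^{-z/v_1}$ for large $z$.

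ii) Choose $\bar\sigma>\sigma$ with $\mathrm{Var}(X_t)\ge\bar\sigma^2t$ for large $t$. Taking $t=z/(\bar\sigma\sqrt{2\alpha})$, we find
\[
\P(S(\hat X)>z)\ge\ee^{-\alpha t}\,\P(X_t>z)\ge\exp\bigl(-z\sqrt{2\alpha}/\bar\sigma-o(z)\bigr).
\]
By Eq.~\eqref{Z}, there are $v'>v$ and $z_0>0$ such that $\P(Z>z)\ge\ee^{-z/v'}$ for $z\ge z_0$. Next, the function
\[
z\mapsto\frac1z\int_0^z\frac{\dd u}{v+(c-u)_+}
\]
is non-decreasing, and its value at $z_0$ is $1/v''$ for some $v''>v$. So Eq.~\eqref{tail} gives $\P(Z>z)\ge\ee^{-z/v''}$ for $z\le z_0$. By Proposition \ref{lower}, $\sigma_*\ge\sqrt{2\alpha}\min(v',v'')>\sigma$.
\end{proof}

\medskip
We end with three examples showing that the hypotheses of Theorem \ref{main} on stationarity and on jumps cannot be dropped. In each, an independent centred noise strictly lowers the index for some reward.

\emph{A non-stationary noise.} Let $X_t=\sigma W_t+\Theta\,(t-1)_+$, where $\Theta=-1$ with probability $1-\eta$ and $\Theta=(1-\eta)/\eta$ otherwise. Take $h=\one_{(z,\infty)}$ with $z>1$, and let $D$ be as above. On $\{\Theta=-1\}$ we have $X_t\le1+\sigma W_t-t$. By Eq.~\eqref{expo}, this event contributes at most $\ee^{-(z-1)/v_-}D$ to the numerator of Eq.~\eqref{index}, where $v_-<v$ is the mean maximum of $\sigma W_t-t$ on $[0,T]$. Since $\tau\wedge1$ is independent of $\Theta$, the complementary event contributes at most
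\[
\eta(1+1/\alpha)\,\E(\tau\wedge1)\le\eta(1+1/\alpha)\,\ee^{\alpha}D .
\]
Choosing $z$ large and then $\eta$ small gives $\alpha M_X(0)<\ee^{-z/v}=\alpha M_{\sigma W}(0)$.

\emph{Upward jumps in the noise.} Let $N$ be a standard Poisson process and $X_t=\sigma W_t+N_t-t$. Put $\Psi(r)=\log\E\,\ee^{-rX_1}=\sigma^2r^2/2+\ee^{-r}-1+r$. The positive root $\Phi$ of $\Psi=\alpha$ satisfies $\Phi<1/v$. The Wiener--Hopf factorisation \cite[Eq.~(5.4)]{PY} gives
\[
\E\,\ee^{-rS(X)}=\frac{\alpha(r-\Phi)}{\Phi\,(\Psi(r)-\alpha)}\sim\frac1{v^2\Phi r}\qquad(r\to\infty).
\]
For large $r$ this exceeds $\E\,\ee^{-rS(\sigma W)}=1/(1+vr)$. By Theorem \ref{levy}, the reward $h(x)=-\ee^{-rx_+}$ then has $M_X(0)<M_{\sigma W}(0)$.

\emph{Upward jumps in the arm.} Let $L=N$ and $Y=\varepsilon W$, and let $t_1$ be the first jump time of $N$. As $\varepsilon\to0$,
\[
\P\bigl(S(L+Y)\ge1\bigr)\to\P(N_T\ge2)+\P\Bigl(N_T=1,\ \max_{[t_1,T]}W\ge0\Bigr)<\P\bigl(S(L)\ge1\bigr).
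\]
Fix a small $\varepsilon$, and then a continuous reward between $\one_{[1,\infty)}$ and $\one_{(1-\gamma,\infty)}$ with $\gamma$ small. Theorem \ref{levy} gives $M_{L+Y}(0)<M_L(0)$.

Finally, the proof of Theorem \ref{telegraph} shows that $\sigma_*=\sqrt{2\alpha}\,\E S(\hat X)$ for the switching drift. By Lemma \ref{strict} and Proposition \ref{price}, this formula fails for nonzero bounded noises. We do not know whether it holds for all Gaussian noises with positively correlated increments.

\end{document}
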